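# Generic Identifiability of Irreducible Linear Dynamical Networks with Latent Nodes at Every Filter Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we show that the power spectral density matrix (PSDM) of the observed nodes generically determines an entire linear dynamical network, including its latent part. The links are stable, strictly causal rational filters. The nodes are driven by uncorrelated noises, which are white or have rational spectra. The graph is assumed irreducible: each latent node has two paths to the observed nodes that share only their first node. Directed loops, bi-directed edges and any number of adjacent latent nodes are allowed, and two observed nodes can suffice. For almost all filter coefficients, every irreducible network of no larger total order with the same observed PSDM has the same directed graph, link filters and noise spectra, up to relabeling and rescaling the latent nodes. The orders need not be large: first-order links with white noise are covered. We also obtain a consistent, though computationally inefficient, estimator of the graph from finite time-series.

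## I. Introduction

Power grids, neural populations and markets are commonly modeled as networks of dynamically coupled agents. Often no test signal can be injected into such a system, and only a small part of it carries sensors. A basic question is how much of the network is determined by passive recordings of that part.

Much is known when every node is observed. Wiener filtering yields the moral graph [2], and phase information removes its spurious edges for a class of physical networks [3]. Spectral factorization recovers strictly causal networks under a minimum-phase assumption [4].

With latent nodes, exact reconstruction is available for trees [5], [6]. For loopy graphs, a sparse plus low-rank decomposition of the inverse PSDM recovers conditional dependencies among the observed nodes [7]. Veedu, Doddi and Salapaka [1] carried this approach through to the exact topology. Their guarantee requires, among other things, a phase condition, an incoherence condition, and latent nodes more than four hops apart. They motivate this separation by two latent nodes with overlapping Markov blankets that cannot be told apart. This raises the question of whether large, interconnected latent parts are identifiable at all.

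Later work addresses parts of this question. Spectra of acyclic autoregressive networks generically reveal d-separation and trek separation [8]. For known graphs and known excitations there are path conditions for identifying the links [9], but local identifiability need not imply global identifiability [10]. Static cyclic models with latent variables can be recovered up to equivalence classes, using non-Gaussian noise [11], or using exogenous latent variables and further assumptions [12]. None of these results determines a general cyclic graph with adjacent latent nodes from second-order data.

In this article, we decompose the PSDM itself into one rank-one matrix function per node. Varying the noise levels of a competing network moves the PSDM along a linear space, and the true model must be able to follow this motion. We show that it can do so only by varying its own noise levels. This identifies the rank-one components, and they identify the network.

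The contributions, all for strictly causal rational networks with irreducible graphs, are as follows.

- A generic network is the unique irreducible network of least total order with its observed PSDM, up to relabeling and rescaling latent nodes (Theorem 1). The competitor need not be generic, and its number of nodes is not prescribed.
- This holds for every choice of link orders and noise orders, however large or dense the graph is.
- Any two sensors suffice for a graph that stays strongly connected when any one node is deleted (Corollary 1).
- For generic networks, a fit penalized by total order recovers the graph consistently (Theorem 2).

The irreducibility condition is taken from Dai et al. [11], and the node numbering we use is due to Cheriyan and Reif [13]. Comparing a generic model with arbitrary competitors by a dimension count is a known device [14], [15].

*Organization of the article:* Section II describes the model, and Section III the structure of its PSDM. Section IV compares two networks with the same PSDM. Section V proves the main theorem, Section VI treats finite time-series, and Section VII concludes.

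*Notations:* For a rational matrix, $M^*(z)=M(1/z)^T$. We write $u\parallel v$ if $u\wedge v=0$. The field generated by the coefficients of the entries of $\Phi$, in lowest terms with monic denominators, is $\mathbb Q(\Phi)$. Transcendence degree over $\mathbb Q$ is written $\operatorname{trdeg}$.

## II. Linear Dynamical Systems

Consider $n$ agents obeying
$$x=H(z)x+e,\qquad e_k=W_k(z)w_k, \tag{1}$$
where the $w_k$ are uncorrelated unit white noises. We call (1) a *network* if the following hold:

- $H$ is real rational and strictly proper, with zero diagonal.
- Each $W_k$ is real rational, proper and nonzero.
- $H$, $G=(I-H)^{-1}$ and the $W_k$ have all their poles in the open unit disc.

The *order* of the network is $N=\sum_{i,j}\deg H_{ji}+\sum_k\deg W_k$. White noise is the case $\deg W_k=0$.

A set $O$ of $n_o$ nodes is observed, and the others are latent. Let $g_k\in\mathbb C(z)^O$ be the observed part of column $k$ of $G$, and put $\sigma_k=W_kW_k^*$. The observed PSDM is
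$$\Phi=\sum_{k=1}^n\sigma_k\,g_kg_k^*. \tag{2}$$

### A. Graphical Representation

The graph has a link $i\to j$ when $H_{ji}\ne0$. A *source* is a node without parents. The *structure* of a network is its graph together with the degrees of its filters.

*Rescaling* by nonzero constants $\kappa_k$, with $\kappa_k=1$ on $O$, replaces $H_{ji}$ by $\kappa_iH_{ji}/\kappa_j$ and $W_k$ by $W_k/\kappa_k$. It does not change $\Phi$. Two networks are *equivalent* if they have the same $H$ and the same $\sigma_k$ after relabeling and rescaling latent nodes.

With monic denominators, a structure has $2N+n$ coefficients. A network is *generic* if, possibly after rescaling, these are algebraically independent over $\mathbb Q$. Lebesgue-almost every network of a given structure is generic.

### B. Identifiability of Latent Nodes

**Assumption 1 (irreducibility).** Every nonempty set $S$ of latent nodes has at least two children outside $S$.

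By Menger's theorem, this says that each latent node has two paths to $O$ sharing only their first node.

**Remark 1.** Some such assumption is needed. With one observed node, every PSDM is that of an isolated node. For a second example, take the chain $o_1\to h_1\to h_2\to o_2$ with white noises and links $1/(z-p_r)$, $r=1,2,3$. Exchanging $p_2$ and $p_3$ preserves $\Phi$ if the new latent variances satisfy
$$\sigma'_{h_1}+\sigma'_{h_2}(z-p_3)(z^{-1}-p_3)=\sigma_{h_1}+\sigma_{h_2}(z-p_2)(z^{-1}-p_2).$$
This has a positive solution whenever $p_2p_3>0$ and $\sigma_{h_1}$ is large.

**Lemma 1** (cf. [13]). Under Assumption 1, the nodes can be numbered $1,\dots,n$ so that every latent node has a smaller child and a larger child.

*Proof:* See Appendix A. ∎

We fix such a numbering. Each node has a decreasing path and an increasing path, both stopped at the first observed node. For $k<l$, the decreasing path from $k$ and the increasing path from $l$ are disjoint. We call them the *separating paths* of $k$ and $l$.

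## III. Structure of the PSDM with Latent Nodes

Throughout Sections III and IV, Assumption 1 is in force.

### A. Poles, Gains and Modes

A generic network has partial fraction expansions
$$H_{ji}=\sum_{a:\,i\to j}\frac{c_a}{z-p_a},\qquad \sigma_k=\sigma_{k0}+\sum_{b\ge1}\frac{\sigma_{kb}}{(z-q_{kb})(z^{-1}-q_{kb})}. \tag{3}$$
Each *term* $a$ has a tail $i(a)$, a head $j(a)$, a pole $p_a$ and a gain $c_a$. The $q_{kb}$ are the *noise poles*. The original coefficients are algebraic over these $2N+n$ parameters, so the parameters are algebraically independent too.

In this section and the next, the parameters may be complex and stability is not required. Generic parameter points are dense, and field automorphisms of $\mathbb C$ act transitively on algebraically independent tuples of a given length. We use two consequences repeatedly:

- An open algebraic condition holds generically once it holds at one point.
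- To prove an algebraic statement about a generic network, we may move it to any generic point.

The *modes* are the noise poles and the roots of
$$P(z)=\det(I-H)\prod_a(z-p_a).$$
The *noise space* $\mathcal L$ consists of the matrices (2) obtained by varying the coefficients $\sigma_{k0},\sigma_{kb}$ over $\mathbb C$. We write $\nu$ for the number of these coefficients.

Let $\mathbf 1_k\in\mathbb C^O$ be the $k$-th unit vector, taken to be zero for latent $k$. Put $\xi_a=g_{j(a)}/(z-p_a)$. From $G=I+GH$,
$$g_k=\mathbf 1_k+\sum_{i(a)=k}c_a\xi_a. \tag{4}$$
Let $\mathcal S$ be the span of $\mathbb C^O$ and the $\xi_a$, and let $D_k=\prod_{j(a)=k}(z-p_a)$.

The next lemma concerns generic invariant zeros, in the spirit of [16].

**Lemma 2.** In a generic network, the vectors $\mathbf 1_o$ ($o\in O$) and $\xi_a$ form a basis of $\mathcal S$. If $f\in\mathbb C(z)$ and $fg_k\in\mathcal S$, then $fD_k$ is a polynomial.

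*Proof:* See Appendix B. ∎

**Lemma 3.** The following hold in a generic network.

(a) The $N$ modes are distinct and nonzero, and no mode is the reciprocal of a mode. For $k\ne l$, the vectors $g_k(x)$ and $g_l(x)$ are independent when $x$ is $1$, a noise pole, or the reciprocal of a mode.

(b) Every mode $\lambda$ is a pole of $\Phi$. There is $u_\lambda\neq0$ such that the residue at $\lambda$ of each element of $\mathcal L$ has the form $u_\lambda v^T$. Moreover,
$$\mathcal S=\mathbb C^O\oplus\operatorname{span}\{u_\lambda/(z-\lambda):P(\lambda)=0\}.$$

(c) If the residues at $\lambda$ of the elements of $\mathcal L$ span a line, then $\lambda$ is a noise pole or the pole of a term leaving a source.

*Proof:* See Appendix C. ∎

We call two generic irreducible networks *matched* if they have the same $\Phi$ and the same modes.

### B. Reconstruction from the Rank-One Components

With white noise, $\mathcal L$ is spanned by the matrices $g_kg_k^*$. The following two propositions recover the network from this space.

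**Proposition 1.** Suppose two matched networks with white noise have the same matrices $g_kg_k^*$, up to order and constant factors. Then they are equivalent.

*Proof:* See Appendix D. ∎

**Proposition 2.** In a generic network with white noise, every element of $\mathcal L$ of rank one over $\mathbb C(z)$ is a constant multiple of some $g_kg_k^*$.

*Proof:* See Appendix E. ∎

## IV. Uniqueness of the Noise Space

### A. Networks Close to a Forest

A *forest* is a choice of one term leaving each latent node, such that following these terms always leads to $O$. Fix a forest and rescale so that its gains equal $1$. Let $\theta\in\mathbb C^{2N+n_o}$ collect the remaining parameters.

At a *forest point*, all other gains are zero and the remaining coordinates are generic, except that one $\sigma_{kb}$ with $b\ge1$ may be zero. Define
$$\mathcal F(\theta)=\big(\text{modes},\ \text{residues of }\Phi\text{ at the modes},\ \Phi(\infty)\big),$$
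$$\phi_i(z)=\sum_k\sigma_k(z)G_{ik}(z)g_k(1/z).$$

**Lemma 4.** A forest point has a bounded neighborhood $U$ with the following properties.

(a) The residue of $\Phi$ at the mode near $p_a$ is $c_au_av_a^T$. The vectors $u_a,v_a$ are holomorphic on $U$, and each has a coordinate that vanishes nowhere. Where $c_a=0$, we have $u_a=g_{j(a)}(p_a)$ and $v_a=\phi_{i(a)}(p_a)$. The residue at $q_{kb}$ has the same form, with $\sigma_{kb}$ in place of $c_a$, $u\parallel g_k(q_{kb})$ and $v\parallel g_k(1/q_{kb})$.

(b) $\mathcal F$ is an embedding on $U$.

Consequently, a generic network has $\dim\mathcal L=\nu$ and $\operatorname{trdeg}\mathbb Q(\Phi)=2N+n_o$, and $\theta$ is algebraic over $\mathbb Q(\Phi)$.

*Proof:* See Appendix F. ∎

### B. Following the Noise of a Competing Network

Let $A$ and $B$ be matched, and let $\theta$ be the parameter of $A$. For $t\in\mathcal L_B$, let $B(t)$ be $B$ with its noise coefficients changed so that its PSDM is $\Phi+t$. We measure $t$ by the Euclidean norm of its residues at the modes and its value at infinity.

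**Lemma 5.** There are a neighborhood $U'\subset U$ of the forest point and a radius $r>0$, independent of $B$, with the following property. If $\theta\in U'$, there is a holomorphic map $t\mapsto\theta(t)\in U$ on the ball $\{t\in\mathcal L_B:|t|<r\}$ such that $\theta(0)=\theta$, the modes are constant, and the PSDM is $\Phi+t$.

*Proof:* See Appendix G. ∎

The key fact is that this motion never switches a term off, however small its gain is.

**Lemma 6.** In the setting of Lemma 5:

(a) No gain $c_a$ vanishes at any point $\theta(t)$.

(b) Suppose $\sigma_{kb}$, with $b\geq 1$, vanishes at some $\theta(t)$. Then there is $\bar t$ such that $q_{kb}$ is a noise pole with zero coefficient in both $\theta(\bar t)$ and $B(\bar t)$. Deleting it leaves a matched pair of order $N-1$, in which the two nodes that carried it have parallel columns $g$.

*Proof:* See Appendix H. ∎

**Proposition 3.** Matched networks have $\nu_A=\nu_B$. If one of them has a noise pole, and all matched pairs of order $N-1$ are equivalent, then $A$ and $B$ are equivalent.

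*Proof:* See Appendix I. ∎

**Proposition 4.** Matched networks with white noise have $\mathcal L_A=\mathcal L_B$.

*Proof:* See Appendix J. ∎

## V. Exact Topology Reconstruction

We return to the real, stable networks of Section II.

**Theorem 1.** Let $A$ be a generic network of order $N$ satisfying Assumption 1. Let $B$ be any network of order at most $N$ that satisfies Assumption 1 and has the same observed PSDM. Then $B$ is equivalent to $A$. In particular, it has the same number of latent nodes and the same directed graph, up to relabeling them.

*Proof:* Let $N'$ be the order of $B$. Rescale its latent nodes so that their noise filters have leading numerator coefficient $1$. Then $\Phi$ is a rational function of at most $2N'+n_o$ remaining coefficients. Lemma 4, applied to $A$, forces $N'=N$ and makes these coefficients algebraically independent. Thus $B$ is generic.

By stability and Lemma 3(b), the modes of either network are exactly the poles of $\Phi$ in the unit disc. So $A$ and $B$ are matched.

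We show by induction on $N$ that all matched pairs, real or complex, are equivalent. If either network has a noise pole, Proposition 3 applies. Otherwise, Proposition 4 gives $\mathcal L_A=\mathcal L_B$. By Proposition 2, the two bases of rank-one matrices agree up to order and constant factors. Proposition 1 then gives equivalence. For real networks, the rescaling constants are ratios of entries of real columns $g_k$, and hence real. ∎

**Corollary 1.** Suppose the graph of a generic network has at least three nodes and stays strongly connected when any one node is deleted. Then the conclusion of Theorem 1 holds for every choice of two observed nodes.

*Proof:* Suppose a latent set has at most one child outside it. Deleting that child, if there is one, cuts the set off from a remaining observed node. This is impossible, so Assumption 1 holds. ∎

**Remark 2.** The corollary covers bi-directed rings and rectangular grids of any size. It also covers complete directed graphs with $n(n-1)$ first-order links and white noise.

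**Remark 3.** The bound on the order of $B$ cannot be removed. Splitting a latent source into two copies, each with half of its noise spectrum, changes the graph but not $\Phi$.

**Remark 4.** Theorem 1 does not contain the results of [1]. Those allow non-causal filters and some latent nodes with a single child, and they come with a convex program. Moreover, filters tied together by their phase condition are not generic in our sense. We also do not claim that every graph violating Assumption 1 is unidentifiable.

## VI. Topology Estimation from Finite Time-Series

Let $\|\cdot\|$ be the supremum of the spectral norm on the unit circle. For an irreducible structure $s$ of order $N(s)$, let $d_s(\Psi)$ be the distance from $\Psi$ to the set of PSDMs of networks with structure $s$. Structures that differ only in their latent labels are identified. Given an estimate $\widehat\Phi$ and a penalty $\eta>0$, choose
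$$\widehat s\in\arg\min_s\ \big\{d_s(\widehat\Phi)+\eta N(s)\big\}. \tag{5}$$

**Theorem 2.** For each generic network of order $N$ satisfying Assumption 1, there is $\delta>0$ such that (5) returns the true structure whenever
$$\|\widehat\Phi-\Phi\|<\eta<\delta/(N+2).$$

*Proof:* See Appendix K. ∎

For Gaussian noise and $T$ samples, take $\widehat\Phi$ to be the correlogram truncated at lag $\lceil\log^2T\rceil$. The covariances decay geometrically, and each sample covariance used has variance $O(1/T)$. Hence $\|\widehat\Phi-\Phi\|=O_P(T^{-1/2}\log^2T)$. With $\eta=T^{-1/4}$, the estimator (5) is therefore correct with probability tending to one. It needs no prior bound on the number of latent nodes.

## VII. Conclusions

A generic irreducible network with strictly causal rational links is determined by its observed PSDM, among irreducible networks of no larger order. This holds with loops, with adjacent latent nodes, with white or colored noise, and at every filter order. We have not given an efficient algorithm or a lower bound on the margin $\delta$. These questions remain open, as does the case of links with direct feedthrough.

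## Appendix

### A. Proof of Lemma 1

Let $k\ne l$. No single node $c$ meets every path from $\{k,l\}$ to $O$. Otherwise, the nodes other than $c$ that cannot reach $O$ while avoiding $c$ would violate Assumption 1. By Menger's theorem, $k$ and $l$ have disjoint paths to $O$.

Run a random walk that moves from each latent node to its children with positive probabilities and stops in $O$. Its exit distributions from $k$ and $l$ are rational in the probabilities. They differ when the probabilities concentrate on the two paths. So for some choice, all exit distributions are distinct, and some function on $O$ has distinct expected exit values.

Number the nodes by increasing value. The value at a latent node is a strict convex combination of the values at its children, which proves the claim. ∎

### B. Proof of Lemma 2

Fix $k$ and $z_0\in\mathbb C$. We first show that the system
$$(z_0-p_a)y_a=c_ax_{i(a)}\ \ (j(a)\ne k),\qquad x_j=\sum_{j(a)=j}y_a\ \ (j\ne k),\qquad x_O=0 \tag{6}$$
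has only the zero solution.

Let $S=\{j:x_j\neq0\}$, a set of latent nodes. At most one term $a_0$ in (6) has pole $z_0$. If $S$ is empty, then $y_a=0$ for $a\ne a_0$, and the equation at the head of $a_0$ gives $y_{a_0}=0$.

Suppose $S$ is nonempty, and scale the solution so that some $x_j=1$. Let $E$ be the set of terms with tail in $S$ and head different from $k$. Then $a_0\notin E$, and $y_a=0$ outside $E\cup\{a_0\}$. The gains $c_a$, $a\in E$, lie in the field generated by the poles and the following numbers:

- the $y_a$ with $a\in E$;
- $x_k$, if $k\in S$;
- $y_{a_0}$ if $a_0$ exists, and $z_0$ otherwise.

These numbers satisfy the normalization, and one linear equation for each child of $S$ outside $S\cup\{k\}$. The equations involve disjoint sets of variables. There are at least two such children if $k\in S$, and at least one otherwise. The field therefore has transcendence degree at most $|E|-1$ over the poles, contradicting genericity.

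Now let $fg_k=v+\sum_a\alpha_a\xi_a$ with constant $v$ and $\alpha_a$. Define rational functions $x$ and $y_a$ by
$$[(I-H)x]_j=f\delta_{jk}-\sum_{j(a)=j}\frac{\alpha_a}{z-p_a},\qquad y_a=\frac{c_ax_{i(a)}-\alpha_a}{z-p_a}.$$
Then $x_O=v$ and $x_j=f\delta_{jk}+\sum_{j(a)=j}y_a$. At a finite pole of $(x,(y_a)_{j(a)\ne k})$, the leading Laurent coefficient would be a nonzero solution of (6). Hence $x$ is polynomial, and so is
$$fD_k=\Big(x_k-\sum_{j(a)=k}y_a\Big)D_k.$$
If $f=0$, then $x$ is also strictly proper. Thus $x=0$, $v=0$ and all $\alpha_a=0$, which proves independence. ∎

### C. Proof of Lemma 3

(a) Set all gains to zero, except one on each link of the separating paths of $k$ and $l$. The modes become the $p_a$ and $q_{kb}$. The columns $g_k,g_l$ become multiples of distinct unit vectors by functions without finite zeros. The stated open conditions hold at this point.

(b) By (4), the matrix $\xi$ with columns $\xi_a$ satisfies $\xi(z)(zI-M)=C$. Here $C$ is constant and $M_{ba}=p_a\delta_{ab}+c_b\delta_{i(b),j(a)}$. The characteristic polynomial of $M$ is $P$, whose roots are simple. So every $\xi_a$ lies in the span of the functions $u_\lambda/(z-\lambda)$, where $u_\lambda$ is $C$ times an eigenvector. By Lemma 2 and a dimension count, the two spans agree and $u_\lambda\ne0$.

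At a root $\lambda$, let $y_a$ and $r_k$ be the residues of $\xi_a$ and $g_k$. They are multiples of $u_\lambda$, not all zero, and
$$r_{j(a)}=(\lambda-p_a)y_a,\qquad r_k=\sum_{i(a)=k}c_ay_a. \tag{7}$$
If every $r_k$ vanished, exactly one $y_a$ would be nonzero, and then $r_{i(a)}\neq0$. So some $r_k\ne0$.

The residue of $\Phi$ is $\sum_k\sigma_k(\lambda)r_kg_k(1/\lambda)^T$. It is nonzero because the $\sigma_{k0}$ are independent of the other parameters. At a noise pole $q$ of node $k$, take $u_q=g_k(q)$.

(c) Let $P(\lambda)=0$. By (a), the hypothesis allows only one nonzero $r_k$. By (7), some term $a$ leaving $k$ has $y_a\ne0$, so $p_a=\lambda$. A parent $i$ of $k$ would then have $r_i=H_{ki}(p_a)r_k\ne0$. Hence $k$ is a source. ∎

### D. Proof of Proposition 1

Primes refer to the second network. Label the nodes so that $g_k'=f_kg_k$ with $f_kf_k^*$ constant. By Lemma 3(b), $\mathcal S'=\mathcal S$.

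Since $g_k'/D_k'\in\mathcal S$, Lemma 2 shows that $f_kD_k/D_k'$ is a polynomial. By symmetry, so is its inverse. Thus $f_k=\kappa_kD_k'/D_k$. The poles are nonzero and $f_kf_k^*$ is constant, so $\deg D_k'=\deg D_k$. Therefore the space
$$X_k=\operatorname{span}\{\xi_a:j(a)=k\}=\{Qg_k/D_k:\deg Q<\deg D_k\}$$
is the same for both networks.

Consider the decomposition $\mathcal S=\mathbb C^O\oplus\bigoplus_jX_j$. There are no self-loops, so by (4) neither $g_k$ nor $g_k'$ has a component in $X_k$. However,
$$g_k'-\kappa_kg_k=\kappa_k(D_k'-D_k)g_k/D_k\in X_k.$$
Hence $D_k'=D_k$ and $g_k'=\kappa_kg_k$.

Evaluation at infinity shows that the labeling fixes $O$ and that $\kappa_k=1$ there. After rescaling, the networks have the same $g_k$ and $\xi_a$. Equation (4) and Lemma 2 then give the same tails and gains. The variances agree because the $g_kg_k^*$ are linearly independent (Lemma 4). ∎

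### E. Proof of Proposition 2

Suppose $T=\sum_k\sigma_kg_kg_k^*$ has rank one, where the $\sigma_k$ are constants and at least two are nonzero.

*Step 1: reduction to two outputs.* Add nodes $0$ and $n+1$. For each $o\in O$, add terms $o\to0$ and $o\to n+1$ with new generic parameters, and call them the *down* and *up* terms of $o$. At each latent node, select a down term and an up term using Lemma 1.

Replace $g_k$ by the vector $(f_k,h_k)^T$ of transfer functions from $k$ to $0$ and $n+1$. This multiplies all $g_k$ by one matrix, so the new $2\times2$ matrix $T$ has $\det T=0$.

Choose a non-archimedean absolute value on $\mathbb C$ that is trivial on the field generated by the poles. Require $|c_a|=2^{-|i(a)-j(a)|}$ for down and up terms, and $|c_a|=2^{-n-2}$ for all others. This is possible by algebraic independence. Extend it to $\mathbb C(z)$ by the Gauss norm [17].

Write $\alpha\approx\beta$ if $|\alpha-\beta|<|\beta|$. The *reduction* of a nonzero function is obtained by scaling it to norm one and passing to the residue field.

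The series $G=\sum_rH^r$ converges in this norm. It shows that $|G_{ik}|\le2^{-|i-k|}$, with equality exactly when the down path or up path from $k$ passes through $i$. In that case $G_{ik}$ is $\approx$ the product of the terms along the path. In particular, $|h_k/f_k|$ increases strictly with $k$.

There is *no cancellation* in a sum of terms $\sigma_kf_kf_k^*$: its norm is the largest norm of a term. Indeed, among the terms of largest norm, the one with largest $k$ has in its reduction a down pole that the others lack. The same holds for terms $\sigma_kh_kh_k^*$, using the smallest $k$.

*Step 2: one node dominates.* Since $|T_{12}|^2=|T_{11}||T_{22}|$, some node $m$ maximizes both $|\sigma_kf_k^2|$ and $|\sigma_kh_k^2|$. Put
$$X_k=\frac{\sigma_kf_kf_k^*}{\sigma_mf_mf_m^*},\qquad Y_k=\frac{\sigma_kh_kh_k^*}{\sigma_mh_mh_m^*},\qquad Z_k=\frac{\sigma_kf_kh_k^*}{\sigma_mf_mh_m^*}.$$
Let $X,Y,Z$ be their sums over $k\ne m$, and let $\mu=\max(|X|,|Y|)\in(0,1]$.

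When $\sigma_k\ne0$, we have $|Y_k|<|Z_k|<|X_k|$ for $k<m$, and the reverse inequalities for $k>m$. Hence $|Z_k|<\mu$ for $k\ne m$. The equation $\det T=0$ reads $(1+X)(1+Y)=(1+Z)(1+Z^*)$, so
$$|X+Y+XY|<\mu. \tag{8}$$

Suppose $\mu=1$. The residue classes satisfy $(1+\bar X)(1+\bar Y)=1$, where $\bar X$ involves only $k<m$ and $\bar Y$ only $k>m$. So $1+\bar X$ is a constant times a product of integer powers of $(z-p_a)(z^{-1}-p_a)$, over terms not leaving $m$.

Also, $\bar X$ vanishes at the down pole of $m$, and $\bar Y$ at its up pole. Thus $1+\bar X$ equals $1$ at both. Algebraic independence of the poles forces $\bar X=\bar Y=0$, contradicting $\mu=1$.

So $\mu<1$, and (8) gives $|Y|=\mu$. The set $S=\{l\ne m:|Y_l|=\mu\}$ is nonempty, and its elements exceed $m$.

*Step 3: too many conditions.* The up terms form a tree rooted at $n+1$. The subtree spanned by $S\cup\{m\}$ has at least $|S|$ edges. Consider one of them, the up term of a node $i$. Let $S_i\ne\emptyset$ be the part of $S$ that it separates from $m$, and put $Y^{(i)}=\sum_{l\in S_i}Y_l$.

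Let the down term of $i$ have head $j$, pole $p$ and gain $c$. We claim that $p$ is a zero of the reduction of $Y^{(i)}$ or of $Y$.

Let a tilde denote deletion of this down term. The Sherman–Morrison formula gives
$$G=\tilde G+\frac{c\,\tilde G_{\cdot j}\tilde G_{i\cdot}}{z-p-c\tilde G_{ij}}. \tag{9}$$
Hence $g_j=\gamma\tilde g_j$ and $G_{ik}=\gamma\tilde G_{ik}$, with a common factor $\gamma\approx1$. Define the row vectors
$$v=\sum_k\sigma_kG_{ik}g_k^*,\qquad \rho=f_jT_{2\cdot}-h_jT_{1\cdot}=\gamma\sum_k\sigma_k(\tilde g_j\wedge\tilde g_k)g_k^*.$$

The polynomial $P$ reduces to $\prod_a(z-p_a)$. So the disc $|z-p|<1$ contains exactly one mode $\lambda$, and no pole of $\tilde G$ or of any $g_k^*$. The residue of $T$ at $\lambda$ is a nonzero column times $(v/\gamma)(\lambda)$. All rows of $T$ are parallel to $\rho$. Therefore $(v\wedge\rho)/\gamma^2$ has no pole in the disc and vanishes at $\lambda$. If it is nonzero, its reduction vanishes at $p$.

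To compute this reduction, use $\rho\parallel T_{2\cdot}$ to write
$$v\wedge\rho=\frac{\rho_2}{T_{22}}\sum_{k<l}\sigma_k\sigma_l(G_{ik}h_l-G_{il}h_k)(f_kh_l-f_lh_k)^*. \tag{10}$$
Let $\iota_k=1$ if the up path from $k$ passes through $i$, and $\iota_k=0$ otherwise. Then $|G_{ik}h_i/h_k-\iota_k|<1$. Also, $f_kh_l-f_lh_k\approx f_kh_l$ for $k<l$.

Multiply the sum in (10) by $h_i/(\sigma_m^2h_m^2f_m^*h_m^*)$. Its $(k,l)$ term becomes $(\iota_k-\iota_l+\epsilon_{kl})Z_k^*Y_l$ with $|\epsilon_{kl}|<1$. Only the terms with $k=m$ and $l\in S_i$ have norm $\mu$, so the result is $\approx\pm Y^{(i)}$.

Next, $T_{22}\approx\sigma_mh_mh_m^*$. If $j\ne m$, then $\rho_2\approx\sigma_m(f_jh_m-h_jf_m)h_m^*$, and one of the two products dominates. If $j=m$, then $\rho_2=\sigma_mf_mh_mh_m^*(Y-Z)$.

Hence $v\wedge\rho$ is $\approx Y^{(i)}$ or $Y^{(i)}Y$, times a constant and powers of factors $z-p_a$ and $z^{-1}-p_a$. No down pole occurs in these factors with a positive power. This proves the claim.

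The reductions of $Y$ and of all $Y^{(i)}$ are nonzero. After a common scaling, their coefficients lie in a field generated by the up poles and $|S|-1$ further elements. At least $|S|$ distinct down poles are algebraic over this field. This contradicts the algebraic independence of the poles. ∎

### F. Proof of Lemma 4

(a) Apply (9) to a term $a:i\to j$. At the forest point, $\tilde G$ is regular at $p_a$ and $c_a\tilde G_{ij}=0$. So the nearby mode $\lambda_a$ is holomorphic, and the residue has the stated form with
$$u_a=\tilde g_j(\lambda_a),\qquad v_a=\frac{\sum_k\sigma_k(\lambda_a)\tilde G_{ik}(\lambda_a)g_k(1/\lambda_a)}{1-c_a\,\partial_z\tilde G_{ij}(\lambda_a)}. \tag{11}$$
Both vectors are nonzero at the forest point, the second because $\sigma_{i0}$ is generic. The statement on noise poles follows from (3).

(b) Take a tangent vector at the forest point that is annihilated by $d\mathcal F$. By (a), it changes no gain. It then changes no pole, since the modes of a forest are its poles.

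It remains to see that the matrices multiplying the noise coefficients are independent. Each $\sigma_{kb}$ with $b\geq1$ has its own pole. In a relation among the $g_kg_k^*$, a most upstream latent node that occurs has a forest pole that the others lack. The remaining matrices $\mathbf 1_o\mathbf 1_o^T$ are independent. So $\mathcal F$ is an immersion, and hence locally an embedding.

It follows that each $\theta\in U$ is an isolated solution of the algebraic equations prescribing its PSDM and modes. It is therefore algebraic over them. For generic $\theta$, the modes are algebraic over $\mathbb Q(\Phi)$ by Lemma 3(b). This gives the last assertions. ∎

### G. Proof of Lemma 5

Let $E$ be the field generated by the modes and the parameters of both networks. Extend the independent parameters of $B$ to a transcendence basis of $E$. Add formal variables $t$ to the noise coefficients of $B$, and fix the rest of the basis.

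By Hensel's lemma, this substitution extends to an embedding $E\to\mathbb C[[t]]$ that is the identity modulo $t$. It fixes the modes, which are algebraic over the fixed part of the basis. So it sends $\theta$ to a formal solution of
$$\mathcal F(\theta(t))=\mathcal F(\theta)+(0,t). \tag{12}$$

Choose a linear projection $\pi$ such that $\pi\mathcal F$ is biholomorphic near the forest point. Then
$$\theta(t)=(\pi\mathcal F)^{-1}\pi\big(\mathcal F(\theta)+(0,t)\big).$$
For $\theta$ close to the forest point, this is defined on a ball of fixed radius. Equation (12) holds there by the identity theorem. ∎

### H. Proof of Lemma 6

Let $x$ be a gain $c_a$, or a coefficient $\sigma_{kb}$ with $b\ge1$, and let $\lambda$ be the associated mode. By Lemma 4, the residue at $\lambda$ is $x\,uv^T$, and by (12) it is affine in $t$.

Suppose $x(\theta(t))$ has a zero. Its zero set is then both a hypersurface and an affine subspace of the ball, and so it is a hyperplane. Thus the residues of $\mathcal L_B$ at $\lambda$ span a line, and the directions of $u$ and $v$ are constant in $t$.

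Choose $\bar t$ on this hyperplane so that $B(\bar t)$ is generic subject to this one equation. Let $\bar\Phi=\Phi+\bar t$. We have two facts.

- **(F1)** By Appendix F, $\theta(\bar t)$ is algebraic over $\bar\Phi$ and the modes. Hence so is the direction of $v$.
- **(F2)** Since $x=0$, both $\bar\Phi$ and the modes other than $\lambda$ depend on only $2N+n_o-2$ coordinates of $\theta(\bar t)$.

By Lemma 3(c) there are three cases. Primes refer to $B$.

*Case 1: $\lambda$ is the pole of a term leaving a source $w$ of $B$ with white noise.* The hyperplane is $\sigma'_{w0}=0$. There, $\bar\Phi$ and the modes do not involve the gains leaving $w$.

However, $v\parallel g_w'(1/\lambda)$, and this direction is a nonconstant function of those gains. If $w$ is latent, this follows from Lemma 3(a), since $w$ has two children. If $w$ is observed, it follows from the summand $\mathbf 1_w$ in (4). This contradicts (F1).

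*Case 2: $\lambda$ is the pole of a term $e$ leaving a source $w$ of $B$ that has a noise pole $q$.* The hyperplane is $\sigma'_w(p_e)=0$, which can be solved for $\sigma'_{w0}$. Modulo rescaling, this leaves $2N+n_o-1$ free parameters. We show that their map to the PSDM and the other modes has injective differential at one point. This contradicts (F2).

Take a forest of $B$ in which latent nodes below $w$ point down and those above $w$ point up. If $w$ is latent, let it point to the side opposite the head of $e$. Set all gains outside the forest to zero, except $c_e$. Then
$$g_w'=F_1(z)\mathbf 1_{o_1}+\frac{c_eF_2(z)}{z-p_e}\mathbf 1_{o_2},\qquad o_1\ne o_2,$$
where $F_1,F_2$ are products of forest terms.

Consider a kernel vector of the differential. The residues at the poles of the zero-gain terms show that it does not change their gains. It then changes no pole other than $p_e$.

The residue at $q$ fixes the directions of $g_w'(q)$ and $g_w'(1/q)$. Hence $\delta c_e/c_e+\delta p_e/(z-p_e)$ vanishes at $z=q$ and $z=1/q$, and so $\delta c_e=\delta p_e=0$. The noise coefficients are unchanged by the independence argument of Appendix F. So the kernel vector is zero.

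*Case 3: $\lambda$ is a noise pole of a node $l$ of $B$.* Deleting it from $B(\bar t)$ leaves a generic network of order $N-1$. By Lemma 4, $\operatorname{trdeg}\mathbb Q(\bar\Phi)=2N+n_o-2$.

So the coordinates in (F2) are algebraically independent. They and the normalized remaining parameters of $B(\bar t)$ are algebraic over $\mathbb Q(\bar\Phi)$, whereas $\lambda$ is transcendental over it. The relations $u\parallel g_l'(\lambda)$ and $v\parallel g_l'(1/\lambda)$ therefore hold identically in $\lambda$. For $x=\sigma_{kb}$, this proves (b).

For $x=c_a$ with $a:i\to j$, it gives $\phi_i(z)\parallel g_j(1/z)$ in $A$ with $a$ deleted, at generic parameter values. The coefficient of $\sigma_{i0}$ then yields $g_i\parallel g_j$. This is false, because the separating paths of $i$ and $j$ do not use $a$. This proves (a). ∎

### I. Proof of Proposition 3

Use automorphisms of $\mathbb C$ to obtain a sequence of matched pairs in which $\theta$ tends to a forest point $\theta^0$. Along a subsequence, the spaces $\mathcal L_B$ converge. The maps of Lemma 5 then converge to an immersion $\theta^0(t)$ of a ball of dimension $\nu_B$.

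Each gain outside the forest is nowhere zero before the limit, by Lemma 6(a). In the limit it vanishes at $t=0$. By Hurwitz's theorem, it vanishes identically on $\theta^0(t)$. The poles are then equal to the modes, and so are constant. Thus only noise coefficients vary, and $\nu_B\le\nu_A$. By symmetry, $\nu_B=\nu_A$, so $\theta^0(t)$ covers an open set of noise coefficients.

Now suppose, without loss of generality, that $A$ has a noise pole $q_{kb}$. Choose $\theta^0$ with $\sigma_{kb}=0$. Then $\sigma_{kb}(\theta^0(t))$ vanishes at $0$ but not identically. By Hurwitz's theorem, $\sigma_{kb}(\theta(t))$ has a zero for some pair in the sequence.

Lemma 6(b) gives a matched pair of order $N-1$, which is equivalent by hypothesis. Distinct nodes have nonparallel columns, so the deleted pole belongs to corresponding nodes. Hence $B(\bar t)$ has parameter $\theta(\bar t)$, after relabeling and rescaling.

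Since $\mathcal F$ is injective on $U$, $B(t)$ has parameter $\theta(t)$ for $t$ near $\bar t$. By the identity theorem, this also holds at $t=0$. ∎

### J. Proof of Proposition 4

At each latent node of $A$, select a down term and an up term, and take the up terms as the forest. In each strongly connected component that has more than one node and no incoming link, also select a term joining two of its nodes. If its tail is latent, let it be that node's down or up term.

Among the terms outside the forest whose tails are not sources, call the selected ones *pinned* and the others *weak*. Each node has at most one pinned term. Every non-source node is reachable from the head of a term that is not weak. So the weak terms can be ordered such that each tail is the head of a non-weak term or of an earlier term.

Let $\beta$ collect all poles and the pinned and weak gains. Let $K$ collect the modes and the directions of the $u_a$. By (11), $K$ depends only on $\beta$. By Lemma 3(b) for $B$, it is constant along $\theta(t)$.

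*Step 1: $K$ and the weak gains determine $\beta$ locally.* Hold the weak gains at zero. Switch on the pinned gains in increasing order of their tails, giving them small generic values. We show that $dK$ remains injective on the poles and the gains switched on. Initially this holds because the modes are the poles.

Let $a:i\to j$ be the next pinned term, and let $b$ be any term entering $i$. At $c_a=0$, the only walk from $i$ follows the forest to some $o\in O$. So $u_b\parallel\mathbf 1_o$, whatever the poles and earlier gains are. Modulo $\mathbf 1_o$, the variation of $u_b$ is
$$\delta c_a\,\tilde g_j(p_b)/(p_b-p_a),$$
where the tilde denotes deletion of $b$.

The separating path from $j$ uses only forest terms or pinned terms already switched on. It ends at an observed node other than $o$. So this variation vanishes only if $\delta c_a=0$. Injectivity follows by induction, and it persists for small $c_a\neq0$.

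Thus there is a point $\theta^1\in U'$, with zero weak gains and otherwise generic coordinates, near which $\beta$ is a holomorphic function of $K$ and the weak gains. Below, $\lesssim$ hides constants that are uniform near $\theta^1$ and independent of $B$.

*Step 2: an estimate at the sources.* Let $w$ be a source. Let $d$ be the coefficient vector of $g_w$ in (4), including the coefficient of $\mathbf 1_w$ if $w$ is observed. One coordinate of $d$ is fixed at $1$, namely that of the forest term or of $\mathbf 1_w$.

Put $Q_w=\sigma_{w0}dd^T$. The residues of $\Phi$ at the poles of the terms leaving $w$, together with $\Phi_{ww}$ if $w$ is observed, form a linear function $M_w(\beta)Q_w$. We claim that
$$|\alpha|^2+|\tilde\alpha|\lesssim\big|M_w(\beta)(\alpha\alpha^T+\tilde\alpha d^T+d\tilde\alpha^T)\big| \tag{13}$$
for every $\tilde\alpha$, and every $\alpha$ that vanishes in the fixed coordinate.

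By homogeneity and compactness, it suffices to show that the right side vanishes only at $\alpha=\tilde\alpha=0$. This is an open algebraic condition, so one choice of parameters is enough. Write $\alpha(z),\tilde\alpha(z)$ for the functions in $\mathcal S$ with these coefficients. The residue at $p_e$ vanishes exactly when
$$\alpha_e\,\alpha(1/p_e)+\tilde\alpha_e\,g_w(1/p_e)+c_e\,\tilde\alpha(1/p_e)=0. \tag{14}$$

The condition is clear when only the fixed coordinate is present. Add the other terms $e$ one at a time, beginning with the down term if $w$ is latent. At each step $g_{j(e)}(1)$ is not parallel to the current generic $g_w(1)$. For latent $w$, this follows from Lemma 3(a), applied to the irreducible network without weak terms. For observed $w$, it follows from the coordinate $w$.

Take $c_e=0$ and let $p_e\to1$. Suppose there are solutions normalized by $|\alpha|^2+|\tilde\alpha|=1$. By (14), either $\alpha_e=\tilde\alpha_e=0$, or $\alpha(1/p_e)\parallel g_w(1/p_e)$.

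In the second case, the summand $\alpha_eg_{j(e)}(1/p_e)/(p_e^{-1}-p_e)$ of $\alpha(1/p_e)$ must stay bounded. So $\alpha_e\to0$, and (14) gives $\tilde\alpha_e\to0$. In both cases, a limit point is a nonzero solution for the previous set of terms, which is a contradiction. This proves (13).

*Step 3: all derivatives are controlled by the weak gains.* Move $A$ to a generic $\theta$ near $\theta^1$, and let $\varepsilon$ be the largest modulus of a weak gain. For a unit vector $t\in\mathcal L_B$, dots denote derivatives of $\theta(\tau t)$ at $\tau=0$. They are uniformly bounded by Cauchy's estimates.

Normalize a nonvanishing coordinate of each $u_a$ to $1$, absorbing the factor into $v_a$. Then $u_a$ is constant along $\theta(t)$, and $c_av_a$ is affine in $t$. One of its coordinates has no zero on the ball of radius $r$, by Lemmas 4(a) and 6(a). It follows that
$$|\dot c_a|\lesssim|c_a|,\qquad \ddot c_av_a+2\dot c_a\dot v_a+c_a\ddot v_a=0. \tag{15}$$

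Let $\Delta$ and $\Gamma$ be the maxima of $|\dot c_a|$ and $|\ddot v_a|$ over weak $a$ and unit $t$. Set both to zero if there are no weak terms. By (15) and Step 1,
$$|\dot\beta|+|\ddot\beta|\lesssim\Delta+\varepsilon\Gamma.$$

The function $M_w(\beta)Q_w$ has zero second derivative. Moreover, $\ddot Q_w$ has the form appearing in (13), with $\alpha=\sqrt{2\sigma_{w0}}\,\dot d$. Hence
$$|\dot d|^2+|\ddot Q_w|\lesssim\Delta+\varepsilon\Gamma.$$

Both $\Phi$ and the weak $v_a$ are linear in the $Q_w$ and the non-source variances, with coefficients holomorphic in $\beta$. Since $\ddot\Phi=0$ and the $g_kg_k^*$ are independent, the second derivatives of those variances obey the same bound. Therefore $\Gamma\lesssim\Delta+\varepsilon\Gamma$. For small $\varepsilon$ we obtain
$$\Gamma\lesssim\Delta,\qquad|\dot\beta|\lesssim\Delta,\qquad|\dot d|\lesssim\sqrt\Delta. \tag{16}$$

Let $\dot\sigma$ be the derivative of the vector of variances. Since $\Delta\lesssim\varepsilon$ and $|\dot\theta|\gtrsim1$, we have $|\dot\sigma|\gtrsim1$. By Proposition 3 the dimensions agree, so the linear map $t\mapsto\dot\sigma$ has a uniformly bounded inverse.

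*Step 4: the weak gains do not move.* For a weak term $a$, put
$$s_a=\max_k|v_a\wedge\partial v_a/\partial\sigma_{k0}|.$$
Suppose $\Delta>0$, and choose $a$ attaining it. By (15), $\Delta\lesssim|c_a|$. Wedging the second relation in (15) with $v_a$ gives
$$|\dot c_a|\,|v_a\wedge\dot v_a|\lesssim|c_a|\Delta$$
for every unit $t$.

Both $\dot c_a$ and $v_a\wedge\dot v_a$ are linear in $t$. The product of their norms is at most a constant times the maximum of the left side. So $|v_a\wedge\dot v_a|\lesssim|c_a|$ for every unit $t$. By (16),
$$\dot v_a=\sum_k\dot\sigma_k\,\partial v_a/\partial\sigma_{k0}+O(\sqrt\Delta).$$
The bounded inverse of $t\mapsto\dot\sigma$ now gives
$$s_a\le C\sqrt{|c_a|}, \tag{17}$$
where $C$ depends only on $\theta^1$.

We can choose $\theta$ so that (17) fails for every weak term. Switch on the weak gains in the order fixed above. When $a$ is reached, its tail $i$ already has a parent $k$ through a term that is switched on. Then $i$ and $k$ contribute nonparallel vectors to $\phi_i(p_a)$, so $s_a>0$ at $c_a=0$. Choose a generic $c_a$ so small that $s_a>C\sqrt{|c_a|}$ and all earlier strict inequalities persist.

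At this point $\Delta=0$. By (16), only the variances have nonzero derivatives, so $t=\dot\Phi\in\mathcal L_A$. Thus $\mathcal L_B\subset\mathcal L_A$, and the dimensions agree. ∎

### K. Proof of Theorem 2

Only finitely many irreducible structures have order at most $N$. Let $s$ be one of them, other than the true structure.

Evaluate PSDMs at $4N+1$ points of the unit circle with rational coordinates. These values determine any PSDM of order at most $N$, since its entries have degree at most $2N$. By Lemma 4, the values of $\Phi$ have transcendence degree $2N+n_o$.

The values attained by $s$ form a semialgebraic set $M_s$, defined over $\mathbb Q$, of dimension at most $2N+n_o$. Its frontier $\overline{M_s}\setminus M_s$ is also defined over $\mathbb Q$ and has smaller dimension [18, Sec. 2.8]. So the values of $\Phi$ do not lie in the frontier. By Theorem 1, they do not lie in $M_s$. Hence $d_s(\Phi)\ge\delta>0$ for all such $s$.

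The true structure has score less than $(N+1)\eta$ in (5). Structures of larger order score at least $(N+1)\eta$. All other structures score more than $\delta-\eta>(N+1)\eta$. ∎
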